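# Learning Density Levels from a Missing Pattern – A Short Proof of the VC Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-David and Lindenbaum characterized the learnability of density levels by the finiteness of the VC-dimension. We give a short, self-contained proof of this characterization.

The usual proofs of sufficiency rest on the uniform convergence theorem of Vapnik and Chervonenkis, and so on a ghost sample, symmetrization, the Sauer–Shelah lemma and an exponential tail bound. We replace all four by one algebraic identity and one variance computation. Necessity follows from a direct count. It must be read uniformly in the reference measure, since for a fixed measure it is false. The numerical sample bound that accompanies the characterization is recovered in an appendix by the classical method.

**Keywords**
Learning theory, density levels, Vapnik–Chervonenkis dimension, uniform convergence, excess mass.

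## 1 Introduction

An insurer holds the addresses of burgled houses, together with a map of all houses, and wants to find the districts where burglary is unusually frequent. Ben-David and Lindenbaum [BL97] modeled such tasks as follows. A student sees unlabeled points drawn from an unknown distribution. It must approximate the set on which the density, relative to a known measure, is at least a given level. Their main result ties learnability to the finiteness of the VC-dimension of the class of these sets (Theorems 2, 4 and 5, in the numbering of the preprint). They also show that every student obeying a certain consistency condition succeeds.

Their proof of sufficiency cites the uniform convergence theorem [VC71] and a bound on the dimension of classes of differences [D84]. Their proof of necessity goes through PAC learning and cites the lower bound of [BEHW89].

The shortest earlier route to sufficiency that we know maximizes the *excess mass*, following Hartigan [H87], Müller and Sawitzki [MS91] and Polonik [P95]. One can also reduce the task to classification [SHS04]. These reductions leave the difficulty inside the uniform convergence theorem. Its standard proof draws a ghost sample, symmetrizes, counts traces by the Sauer–Shelah lemma, and sums an exponential tail bound over the traces. Sharper versions add covering and chaining; see [AHMW26] for a recent account. Adams and Nobel [AN10] avoid symmetrization and even allow ergodic samples, but their argument is much longer and gives no sample size.

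Our proof uses the definition of the VC-dimension directly. If the dimension is $k$, then on every $k+1$ points some pattern is missing, so a certain product vanishes. We integrate that product against the difference between the empirical and the true distribution. This bounds the errors of all sets in the class by a single average of errors of other sets. Each of these depends on at most $k$ sample points, so a variance computation finishes the proof.

The vanishing product is familiar from the linear-algebraic proofs of the Sauer–Shelah lemma [FP83, S97]. Conditioning on a few sample points is familiar from sample compression [LW86]. The step that we have not found elsewhere is to let the missing pattern vary with the points and to integrate.

Two qualifications are needed. First, the necessity statement of [BL97] is false if the reference measure is fixed. We prove it in the form that the original argument supports. Second, the new argument by itself gives a sample size exponential in $k$, which is enough for the characterization. The polynomial sample size in Theorem 2 of [BL97] is proved in Appendix A, and for that numerical bound we claim no new method.

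Section 2 describes the framework. Section 3 proves sufficiency, and Section 4 applies it to concept learning. Section 5 proves necessity and states the full characterization.

## 2 The density-level framework

Let $(\mathcal X,\mathcal B,\mu)$ be a probability space known to the student. Every distribution $D$ to be learnt comes with a density $d$ with respect to $\mu$. We identify sets with their indicator functions.

**Definition 1:** The **level** of $D$ at $r$ is $D_r^+=\{x: d(x)\ge r\}$. A set $h$ is **$(\epsilon,\rho)$-close** to $D_r^+$ if
$$\mu\{x\in D_r^+\,\Delta\, h:\ |d(x)-r|>\rho\}\le\epsilon .$$
For a family $\mathcal D$ of distributions, $\mathcal C^{lev}_{\mathcal D}$ is the class of all levels of its members.

**Definition 2:** A **student** maps a number $r>0$ and a sample to a set. It is **$(m,\epsilon,\delta,\rho)$-successful** for $\mathcal D$ if, for all $r>0$ and $D\in\mathcal D$, its output on $m$ independent draws from $D$ is $(\epsilon,\rho)$-close to $D_r^+$ with probability greater than $1-\delta$. The family is **density level learnable** if such an $m$ and such a student exist for all positive $\epsilon,\delta,\rho$.

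A class *shatters* a finite set if it cuts out all subsets of that set. Its *VC-dimension* is the supremum of the sizes of the sets it shatters. We write $P$ for the empirical distribution of the sample $a_1,\dots,a_m$. The sample is an *$\eta$-approximation* for $\mathcal C$ if $|P(c)-D(c)|<\eta$ for all $c\in\mathcal C$.

To keep everything measurable, we write the proofs for countable classes. They apply unchanged under the usual convention, implicit in [BL97], that sets and suprema defined by quantifying over the class are measurable. Appendix B shows that the characterization needs no such assumption.

### 2.1 A fixed reference measure vs. an arbitrary one

**Observation 1:** For a fixed $\mu$, a density level learnable family may have a level class of infinite VC-dimension.

**Proof:** Let $\mathcal X=\{1,2,\dots\}$ and $\mu\{i\}=2^{-i}$, and let $\mathcal D$ consist of all distributions. Every nonempty set $A$ is a level of $\mu(\cdot\mid A)$, so the dimension is infinite.

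Choose $n$ with $2^{-n}\le\epsilon$, and output $\{i\le n: 2^iP\{i\}\ge r\}$. By Chebyshev's inequality, $|2^iP\{i\}-d(i)|\le\rho$ for all $i\le n$, except with probability at most $n4^n/(m\rho^2)$. When these inequalities hold, the output is $(\epsilon,\rho)$-close to $D_r^+$. □

The same phenomenon is well known in PAC learning under a fixed distribution [BI91]. The necessity proof in [BL97] invokes a lower bound that chooses $\mu$ after the sample size is given. It also presents the student with the distributions $\mu(\cdot\mid c)$, for $c$ in the class. The following definition makes these quantifiers explicit.

**Definition 3:** A class $\mathcal C\subseteq\mathcal B$ is **uniformly density level learnable** if for all positive $\epsilon,\delta,\rho$ there is an $m$ with the following property. For every $\mu$, every family $\mathcal D$ with $\mathcal C^{lev}_{\mathcal D}\subseteq\mathcal C\cup\{\emptyset,\mathcal X\}$ has an $(m,\epsilon,\delta,\rho)$-successful student. The student may depend on $\mu$ and $\mathcal D$.

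## 3 Learning density levels from a missing pattern

Let $\mathcal C$ have VC-dimension at most $k$. The point of the first lemma is that its right-hand side does not depend on $c$.

**Lemma 1:** There are sets $B_{I,y}\in\mathcal B$, indexed by the nonempty $I\subseteq\{0,\dots,k\}$ and by $y\in\mathcal X^k$, such that
$$|\nu(c)|^{k+1}\le\sum_I\int|\nu(B_{I,y})|\,d\lambda^k(y)$$
for every $c\in\mathcal C$, every signed measure $\nu$ and every finite measure $\lambda\ge|\nu|$.

**Proof:** For each $x=(x_0,\dots,x_k)\in\mathcal X^{k+1}$, some pattern in $\{0,1\}^{k+1}$ is not of the form $(c(x_0),\dots,c(x_k))$ with $c\in\mathcal C$. Let $s(x)$ be the bitwise complement of the lexicographically first such pattern; this is a measurable function of $x$. Every $c\in\mathcal C$ agrees with $s(x)$ in some coordinate, so $\prod_i\big(c(x_i)-s_i(x)\big)=0$. Expanding,
$$\prod_{i=0}^k c(x_i)=\sum_{I\ne\emptyset}(-1)^{|I|+1}\prod_{i\in I}s_i(x)\prod_{j\notin I}c(x_j).\tag{1}$$

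Integrate (1) against $\nu^{k+1}$. The left side gives $\nu(c)^{k+1}$. In the term indexed by $I$, integrate first over $x_{\min I}$, with the tuple $y$ of the other $k$ variables fixed. The variable $x_{\min I}$ occurs in none of the factors $c(x_j)$. The inner integral is therefore $0$ or $\pm\nu(B_{I,y})$, where
$$B_{I,y}=\{x_{\min I}:\ s_i(x)=1\text{ for all }i\in I\}.$$
Taking absolute values proves the lemma. □

**Lemma 2:** For every distribution $D$ and every $m$,
$$\mathbb E\,\sup_{c\in\mathcal C}|P(c)-D(c)|^{k+1}\le\frac{2\cdot 8^k}{\sqrt m}.$$

**Proof:** Apply Lemma 1 with $\nu=P-D$ and $\lambda=2Q$, where $Q=(P+D)/2$. There are fewer than $2^{k+1}$ terms. Each has expectation $2^k\,\mathbb E|\nu(B_{I,y})|$, where $y$ is drawn from $Q^k$. That is, by the toss of a fair coin, each coordinate of $y$ is either a fresh draw from $D$ or a copy of $a_j$ for a uniformly random index $j$.

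Condition on the coins, the indices and $y$. Now $B=B_{I,y}$ is a fixed set, at most $k$ sample points are fixed, and the rest are still independent draws from $D$. In
$$\nu(B)=\frac1m\sum_{j=1}^m\big(B(a_j)-D(B)\big),$$
the fixed points contribute at most $k/m$ in absolute value. The contribution of the rest has mean zero and variance at most $1/m$. Hence $\mathbb E|\nu(B)|\le k/m+1/\sqrt m\le 2^k/\sqrt m$. □

By Markov's inequality,
$$\Pr[\text{the sample is not an $\eta$-approximation for }\mathcal C]\le\frac{2\cdot8^k}{\eta^{k+1}\sqrt m}.\tag{2}$$

Sufficiency now follows by the excess mass argument of [H87, MS91, P95].

**Theorem 1:** For all $k,\epsilon,\delta,\rho$ there is an $m$ with the following property. For every $\mu$ and every class $\mathcal C$ of VC-dimension at most $k$, there is a student that, whenever $D_r^+\in\mathcal C$, finds from $m$ examples a set $(\epsilon,\rho)$-close to $D_r^+$ with probability greater than $1-\delta$.

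In particular, if $\mathcal C^{lev}_{\mathcal D}$ has finite VC-dimension, then $\mathcal D$ is density level learnable.

**Proof:** Put $\eta=\rho\epsilon/3$, and choose $m$ so that the bound in (2) is below $\delta$. The student outputs the first $h\in\mathcal C$ that maximizes $P(h)-r\mu(h)$ to within $\eta$. If the sample is an $\eta$-approximation, then $h$ maximizes
$$M(h)=D(h)-r\mu(h)=\int_h(d-r)\,d\mu$$
over $\mathcal C$ to within $3\eta$. With $T=D_r^+$, this gives
$$\rho\cdot\mu\{x\in T\Delta h:|d(x)-r|>\rho\}\le\int_{T\Delta h}|d-r|\,d\mu=M(T)-M(h)\le\rho\epsilon.\qquad\square$$

**Remark:** After the conditioning in Lemma 2, pairwise independence is enough. Thus Theorem 1 remains true if we assume only that every $k+2$ of the examples are independent.

This completes the proof of sufficiency. We next recover the supplementary statement about consistent students, which the characterization does not need. Fix $\mathcal D$, $r$ and $\rho$, and put
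$$\mathcal C^*=\{D_r^+\setminus D'^+_{r-\rho},\ \ D^+_{r+\rho}\setminus D'^+_r\ :\ D,D'\in\mathcal D\}.$$

**Definition 4:** A set $h$ is **$(r,\eta)$-consistent** with the sample if $P(c)<r\mu(c)+\eta$ for all $c\in\mathcal C^*$ disjoint from $h$, and $P(c)>r\mu(c)-\eta$ for all $c\in\mathcal C^*$ contained in $h$.

**Theorem 2:** Let $\mathcal C^*$ have VC-dimension at most $k$, where $k\ge1$, and let $\eta=\rho\epsilon/4$. Suppose that $m$ is large enough in terms of $k,\eta,\delta$. Then for every $D\in\mathcal D$, with probability greater than $1-\delta$:

1. $D_r^+$ is $(r,\eta)$-consistent;
2. every $(r,\eta)$-consistent $h\in\{D'^+_r:D'\in\mathcal D\}$ is $(\epsilon,\rho)$-close to $D_r^+$.

Numerically, it suffices that
$$m\ge\frac4{\eta^2}\Big(k\ln\frac{12k}{\eta^2}+\ln\frac1\delta\Big).\tag{3}$$

**Proof:** By (2), a large sample is an $\eta$-approximation for $\mathcal C^*$ with probability greater than $1-\delta$. Appendix A shows that (3) is large enough. On this event we argue as in [BL97].

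We have $D(c)\le r\mu(c)$ for $c$ disjoint from $D_r^+$, and $D(c)\ge r\mu(c)$ for $c\subseteq D_r^+$. This gives part 1.

For part 2, the sets $u=D^+_{r+\rho}\setminus h$ and $v=h\setminus D^+_{r-\rho}$ belong to $\mathcal C^*$ and cover the errors counted in Definition 1. Consistency and approximation give
$$\rho\mu(u)\le D(u)-r\mu(u)<2\eta,\qquad \rho\mu(v)\le r\mu(v)-D(v)<2\eta.$$
Hence $\mu(u)+\mu(v)<\epsilon$. □

## 4 Concept learning without a teacher

The second model of [BL97] concerns densities that jump at the boundary of a target concept.

**Definition 5:** Let $0\le\alpha<\beta$. A distribution $D$ is **$(\alpha,\beta)$-sound** for $\mathcal C$, with target $c\in\mathcal C$, if $D_\alpha^+=D_\beta^+=c$. The class is **$(\alpha,\beta)$-learnable** if for all positive $\epsilon,\delta$ there are an $m$ and a student that, from $m$ draws from any such $D$, finds an $h$ with $\mu(h\Delta c)\le\epsilon$ with probability greater than $1-\delta$. It is **uniformly** $(\alpha,\beta)$-learnable if this holds for every $\mu$, with $m$ independent of $\mu$.

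**Corollary 3:** A class of finite VC-dimension is uniformly $(\alpha,\beta)$-learnable for all $0\le\alpha<\beta$.

**Proof:** Use Theorem 1 with $r=(\alpha+\beta)/2$ and $\rho=(\beta-\alpha)/3$. For a sound distribution, $D_r^+$ is the target and $|d-r|>\rho$ everywhere. □

## 5 A lower bound and the characterization

We apply the standard count of errors on unseen points (compare [BEHW89]) directly to unlabeled samples. No reduction to another model is needed.

**Lemma 3:** Let $q\ge2$ and $n\ge1$ be integers, let $\mathcal C$ shatter a set $S$ of $qn$ points, and let $\mu$ be uniform on $S$. For each $n$-element set $t\subseteq S$, choose $c_t\in\mathcal C$ with $c_t\cap S=t$, and let $D_t$ have density $q\cdot c_t$. Suppose that, for every $t$, a student given $m$ draws from $D_t$ achieves $\mu(h\Delta c_t)\le\epsilon$ with probability at least $1-\delta$. Then
$$m\ge n\big(1-q(\epsilon+\delta)\big).$$

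**Proof:** Choose $t$ uniformly at random. Condition on the sample, and let $j\le m$ be the number of distinct points in it. All sets $t$ containing these points are equally likely. So each of the $qn-j$ unseen points lies in $t$ with probability $(n-j)/(qn-j)\le1/2$, and the student errs on it with at least that probability. The expected number of errors is thus at least $n-j\ge n-m$. Therefore
$$\frac{n-m}{qn}\le\mathbb E\,\mu(h\Delta c_t)\le\epsilon+\delta.\qquad\square$$

**Theorem 4:** For a class $\mathcal C\subseteq\mathcal B$, the following are equivalent.

1. $\mathcal C$ has finite VC-dimension.
2. $\mathcal C$ is uniformly density level learnable.
3. $\mathcal C$ is uniformly $(\alpha,\beta)$-learnable for all $0\le\alpha<\beta$.
4. $\mathcal C$ is uniformly $(\alpha,\beta)$-learnable for some $0<\alpha<\beta$.

**Proof:** Adding $\emptyset$ and $\mathcal X$ to a class keeps its dimension finite, so 1 implies 2 by Theorem 1. By Corollary 3, 1 implies 3, which implies 4.

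Suppose that the dimension is infinite. Then Lemma 3 applies for every $n$, and with $\epsilon=\delta=1/(4q)$ it gives $m\ge n/2$. For $q\ge\max(2,\beta)$, the distribution $D_t$ is $(\alpha,\beta)$-sound with target $c_t$, so 4 fails.

The levels of $D_t$ are $\mathcal X$, $c_t$ and $\emptyset$. For $q=2$, $r=1$ and $\rho=1/2$, being $(\epsilon,\rho)$-close to the level at $r$ means exactly that $\mu(h\Delta c_t)\le\epsilon$. So 2 fails as well. □

## Appendix A: The numerical sample size

We prove that (3) suffices for an $\eta$-approximation. The count below is that of [S97], and the tail bound is the symmetrization argument of [VC71] in a standard form (compare [DL01]). Theorems 1 and 4 do not use this appendix.

**Lemma 4:** A class of VC-dimension at most $k$ has at most $(n+1)^k$ traces on $n$ points.

**Proof:** Regard the traces as a set $V\subseteq\{0,1\}^n$. The multilinear monomials span the real functions on $V$. By (1), a product of $k+1$ coordinates agrees on $V$ with a polynomial of lower degree. So the monomials of degree at most $k$ already span, and $|V|\le\sum_{j\le k}\binom nj\le(n+1)^k$. □

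In particular, if $\mathcal C^{lev}_{\mathcal D}$ has finite dimension $l$, then $\mathcal C^*$ has at most $(n+1)^{2l}$ traces on $n$ points. Its dimension is then finite, and Theorem 2 applies.

**Lemma 5:** Let $\mathcal C$ have VC-dimension at most $k$, where $k\ge1$, and put $Z=\sup_{c\in\mathcal C}|P(c)-D(c)|$. If (3) holds, then $\Pr[Z\ge\eta]<\delta$.

**Proof:** Let $b_1,\dots,b_m$ be a second independent sample, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. By Jensen's inequality, and since swapping $a_j$ with $b_j$ preserves the joint law,
$$\mathbb E\,e^{\eta mZ}\le\mathbb E\sup_{c}\exp\Big(\eta\Big|\sum_j\sigma_j\big(c(a_j)-c(b_j)\big)\Big|\Big).$$
Given both samples, the supremum ranges over at most $(2m+1)^k\le(3m)^k$ traces. Each contributes at most $2(\cosh\eta)^m\le2e^{m\eta^2/2}$ in expectation over the signs. Markov's inequality gives
$$\Pr[Z\ge\eta]\le2(3m)^ke^{-m\eta^2/2}.$$
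The inequality $z\le e^{z-1}$, at $z=m\eta^2/(4k)$, gives $(3m)^k\le(12k/\eta^2)^k e^{m\eta^2/4-k}$. Together with (3), this yields $\Pr[Z\ge\eta]\le2e^{-k}\delta<\delta$. □

For $\rho\epsilon\le2$ we have $\eta\le1/2$, so the right side of (3) is at most
$$\frac{24}{\eta^2}\Big(k\ln\frac k\eta+\ln\frac1\delta\Big).$$
This is the sample size of [BL97], with an explicit constant.

The remaining cases of their closeness statement are trivial. If $\mathcal C^*$ has dimension $0$, then $\mathcal C^*=\{\emptyset\}$, so $u=v=\emptyset$ in the proof of Theorem 2. If $\rho\epsilon>2$, note that a level at height $z>0$ has $\mu$-measure at most $1/z$, and that $v$ is empty unless $r>\rho$. Hence $\mu(u)+\mu(v)\le2/\rho<\epsilon$.

## Appendix B: Uncountable classes

**Lemma 6:** For every $\mu$, a class $\mathcal C\subseteq\mathcal B$ of finite VC-dimension has a countable subclass $\mathcal C_0$ that is dense for the distance $\mu(c\Delta c')$.

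**Proof:** It suffices to show that $\mathcal C$ is relatively compact in $L^2(\mu)$. Any sequence in $\mathcal C$ has a subsequence $c_j$ that converges weakly to some $g$ with $0\le g\le1$. The signed measures $\nu_j=(c_j-g)\mu$ satisfy $|\nu_j|\le\mu$, and $\nu_j(B)\to0$ for every $B\in\mathcal B$.

Apply Lemma 1 to the countable class $\{c_1,c_2,\dots\}$ with $\lambda=\mu$. By bounded convergence, $\nu_j(c_j)\to0$. Hence
$$\|c_j-g\|_2^2=\nu_j(c_j)-\int g\,(c_j-g)\,d\mu\to0.\qquad\square$$

In Theorem 1, let the student maximize over $\mathcal C_0$, which depends only on $\mathcal C$ and $\mu$. Since $d$ is integrable, $M$ has the same supremum over $\mathcal C_0$ as over $\mathcal C$, and the proof is unchanged. Thus Theorem 1, Corollary 3 and Theorem 4 hold for arbitrary classes of measurable sets.
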